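\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ratio}{\mathcal{R}_{\mathrm{ratio}}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\tr}{tr}

\title{On the Rashomon ratio of deep ReLU networks:\\ a nearly optimal coding theorem for circuit size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{abstract}
The Rashomon ratio of a neural network architecture is the probability that a network with random weights attains a given loss. We prove that a large ratio forces the existence of a small accurate classifier. Consider fully connected ReLU networks of width $m$ and depth $D$ with Gaussian weights, and any classification problem on $d$ binary features. If the Rashomon ratio at loss $\gamma$ is at least $e^{-k}$, then some Boolean circuit with $k\cdot\mathrm{poly}(d,D,\log m,1/\varepsilon)$ gates has loss at most $\gamma+\varepsilon$, provided that the width exceeds the same quantity. Bounded integer features are covered as well. The linear dependence on $k$ is optimal. It follows that the probability that a wide random network computes a given Boolean function is exponentially small in the circuit size of that function, up to a factor $\mathrm{poly}(d,D,\log m)$ in the exponent. This is a rigorous form of the simplicity bias conjectured for deep networks. It also follows that learning by drawing wide random networks until one fits the data needs, up to a factor of the same kind, as many training points as the smallest accurate circuit has gates.

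\section{Introduction}
Breiman \cite{breiman} observed that many different models often solve a learning problem about equally well. Semenova, Rudin and Parr \cite{srp} measured this effect by the Rashomon ratio, the fraction of a model family that is accurate. They proposed that a problem with a large ratio can be solved by a simple model. Coupkova and Boutin \cite{cb} defined the ratio for infinite families that carry a probability measure and studied it for randomly initialized two-layer networks. They suggested that it might explain the success of neural networks more generally.

The guarantees in these papers pass from a large ratio to a smaller family of models. That family is either assumed to approximate the large one or is sampled from it at random. For deep networks this leaves the main question open, because a sampled network is as complicated as any other. If a random network with millions of weights is accurate with probability $e^{-k}$, how small an accurate classifier must exist?

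At most $e^k$ functions can each have probability $e^{-k}$, so the best answer one can hope for is a classifier of size about $k$. We show that this answer is correct for wide networks, with size measured by the number of gates in a Boolean circuit. Let $\ratio(\gamma)$ be the probability that a Gaussian ReLU network of width $m$ and depth $D$ has loss at most $\gamma$. Let $\size(\gamma)$ be the size of the smallest circuit with loss at most $\gamma$. Theorem \ref{main} states that, for every distribution of labeled inputs in $\{-Q,\dots,Q\}^d$,
\begin{equation}\label{headline}
\ratio(\gamma)\le \exp\left(1-\frac{\min\{\size(\gamma+\varepsilon),\,m\}}{\Lambda^{C}}\right),
\qquad \Lambda=\frac{2\,dQD\ln(3m)}{\varepsilon},
\end{equation}
where $C$ is an absolute constant. No assumption is made on the labels. The exponent $C$ does not depend on the depth. When $k=\ln(1/\ratio)$ is too close to $m$ for the theorem to apply, the network itself has at most $\Lambda^{O(1)}k^2$ weights.

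Narrowing the network would not prove \eqref{headline}, since a dense layer of $k$ neurons has $k^2$ weights. We instead build a sparse circuit whose Gram operator dominates that of each hidden layer. Conditioning on an event of probability $e^{-k}$ distributes $k$ units of relative entropy among the neurons. The central step is to show that a neuron which receives $p$ of these units, in whatever way it uses them, is dominated by functions that read about $p$ of their inputs. The chain rule for entropy then bounds the total number of wires.

In the last part of the paper we draw consequences. Corollary \ref{exact} gives the corresponding bound for the probability of computing a function exactly. Theorem \ref{lower} is a lower bound on the ratio which shows that \eqref{headline} is optimal up to the value of $C$. Corollary \ref{guess} is a lower bound on the number of training points needed when learning by random sampling.

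\section{Related work}
The link between Rashomon sets and simple models has been developed for decision trees and for linear and additive models, often with noise in the data as the cause \cite{noise,fox}. We do not ask why the ratio is large, only what follows when it is.

The same question appears in deep learning under the name of simplicity bias. Following \cite{dingle}, Valle-P\'erez, Camargo and Louis \cite{vcl} argued that the probability of a function under a random network is exponentially small in its complexity. They supported this with experiments; see also \cite{occam}. The motivation is Levin's coding theorem \cite{lv}. That theorem gives a short program but no useful bound on its running time, so it does not give a small circuit. Rigorous results include a bias of random networks towards low sensitivity \cite{dkl} and a bias of the perceptron towards unbalanced functions \cite{entropy}.

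The closest work is that of Vaintrob and H\"anni \cite{vh}. They consider bounded activations, squared loss and mean-field scaling, at fixed depth and in the limit $m\to\infty$. They show that a ratio $e^{-sm}$ yields an accurate network of width polynomial in $s$ and $d$, with a degree that grows with the depth, and they prove a converse. Their regime differs from ours, and neither result contains the other. Our bound is linear, holds at finite width and depends polynomially on the depth. Their replacement of weak feature directions by fresh noise is related to Lemma \ref{interp} below.

Drawing random networks until one fits the data is known as guess and check \cite{chiang}. Buzaglo et al.\ \cite{buzaglo} bound its sample complexity from above when the labels come from a narrow network. Alexander et al.\ \cite{alexander} show that it can fail for wide matrix factorizations. Corollary \ref{guess} applies to every target function.

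Several standard techniques enter the proof: Gaussian isoperimetry and interpolation \cite{lt}, matrix martingales \cite{tropp}, Maurey's sampling argument \cite{pisier}, the randomized Hadamard transform \cite{ac}, and coordinatewise replacement in multilinear polynomials \cite{moo}. Spectral approximation of a kernel by sampled features is studied in \cite{bach}, and fast sketches of infinite-width ReLU kernels are given in \cite{zandieh}. Here we must sketch the kernel of a finite network that has been conditioned on an arbitrary rare event.

\section{Preliminaries}
\subsection{Networks, Rashomon ratio, circuit size}
The inputs lie in $\mc X=\{-Q,\dots,Q\}^d$, which contains both $\{0,1\}^d$ and $\{-1,1\}^d$. A classification problem is a distribution $\mc D$ on $\mc X\times\{-1,1\}$. Its marginal on $\mc X$ is $\nu$, and the loss of $f:\mc X\to\R$ is $L(f)=\mc D(yf(x)\le0)$. Taking $\mc D$ uniform on a training set gives the empirical versions of all statements.

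Let $\sigma(z)=\sqrt2\max(z,0)$. A network with $D$ hidden layers of width $m$ is given by
\[
h_0(x)=\frac{(x,1)}{\|(x,1)\|},\qquad h_l(x)=\frac{\sigma(W_lh_{l-1}(x))}{\sqrt m}\quad(1\le l\le D),\qquad f(x)=a\cdot h_D(x).
\]
Under the measure $\rho$, all entries of $W_1,\dots,W_D$ and $a$ are independent standard Gaussians. Since $\sigma$ is positively homogeneous, the loss is unaffected by the normalization of the input or by the variance chosen for each layer.

\begin{definition}
For $\gamma\in[0,1]$ the (anchored) Rashomon ratio is $\ratio(\gamma)=\rho(L(f)\le\gamma)$. We write $\size(\gamma)$ for the least number of gates in a Boolean circuit of fan-in two that reads $x$ in binary, outputs a label, and has loss at most $\gamma$.
\end{definition}

\subsection{Notation}
Fix $\varepsilon\in(0,1)$ and let $\Lambda$ be as in \eqref{headline}, so that $\ln|\mc X|\le\Lambda$. For $x\ne x'$ the Gram determinant of $(x,1)$ and $(x',1)$ is a positive integer. Hence
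\begin{equation}\label{sep}
|h_0(x)\cdot h_0(x')|\le1-\Lambda^{-4}\qquad(x\neq x').
\end{equation}
Until Section \ref{results} we fix $k\ge1$ and work with the parameters
\begin{equation}\label{params}
\tau=\Lambda^{-C_1},\qquad\delta=\tau^{3/2},\qquad\lambda=\frac1{\Lambda^{C_2}k},\qquad\text{assuming that } m\ge\Lambda^{2C_2}k .
\end{equation}
Here $C_1$ is a large absolute constant, and $C_2$ is chosen afterwards and is much larger. The symbol $O(\cdot)$ hides constants that depend on neither. Inside proofs, $\Lambda^C$ denotes a power of $\Lambda$ whose exponent may depend on $C_1$ but not on $C_2$, and $A\lesssim B$ means $A\le\Lambda^CB$. We use repeatedly that
\[
k\lambda,\qquad 1/(m\lambda),\qquad k/m
\]
are at most $\Lambda^{-C_2}$. They therefore stay below $\delta^3$ after multiplication by any factor $\Lambda^C$ that occurs.

For a subset $S$ of the support of $\nu$, let $L^2(S)$ have the inner product $\langle\phi,\phi'\rangle=\sum_{x\in S}\nu(x)\phi(x)\phi'(x)$ and the norm $\|\cdot\|_\nu$. We write $\phi^{\otimes2}$ for the operator $\langle\phi,\cdot\rangle\phi$, and $\preceq$ for the positive semidefinite order. The Gram operator of $u:S\to\R^n$ is $K_u=\sum_ju_j^{\otimes2}$, and its kernel is $u(x)\cdot u(x')$. We have
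\begin{equation}\label{sum}
K_{u+v}\preceq(1+\delta)K_u+(1+\delta^{-1})K_v,\qquad \|K_v\|\le\sum_x\nu(x)\|v(x)\|^2 .
\end{equation}
The norm of an operator is at most the largest absolute value of its kernel. Operator inequalities on $S$ remain true on subsets of $S$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. The letters $Z$ and $\xi$ denote standard normal variables.

\subsection{Standard tools}
Gaussian isoperimetry \cite{lt} is used in the following form. If a closed set has standard Gaussian measure at least $1/2$, then the points at distance more than $\sqrt{2k}$ from it have measure at most $e^{-k}/2$.

Let $T(s)=\E\sigma(Z)\sigma(Z')$, where $Z$ and $Z'$ are jointly normal, standard, and have correlation $s$. By \cite{cs}, $T(1)=1$ and $T'(s)=1-\arccos(s)/\pi$. It follows that
\begin{equation}\label{arc}
0\le T(s)\le1-t+t^{3/2}\qquad\text{for } t\in[0,1],\ s\le 1-t .
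\end{equation}
The series for $\arcsin$ shows that the Taylor coefficients of $T$ are nonnegative, and that the coefficient of $s^r$ is of order $r^{-5/2}$ for even $r\geq 2$.

\begin{lemma}\label{readout}
If $\varphi^{\otimes2}\preceq K_u+tI$ with $t>0$, then $\|\varphi-v\cdot u\|_\nu^2\le t$ for some $v$ with $\|v\|\le1$.
\end{lemma}
\begin{proof}
The functional $\big((\langle\phi,u_j\rangle)_j,\sqrt t\,\phi\big)\mapsto\langle\phi,\varphi\rangle$ has norm at most one on a subspace of $\R^n\oplus L^2(S)$. Represent it by a vector $(v,\varphi')$ of norm at most one. Then $\varphi=v\cdot u+\sqrt t\,\varphi'$.
\end{proof}

\begin{lemma}\label{chernoff}
Let $X_1,\dots,X_n$ be an adapted sequence of operators on a space of dimension at most $|\mc X|$, with $0\preceq X_i\preceq bI$. Put $A=\sum_iX_i$ and $B=\sum_i\E_{i-1}X_i$, where $\E_{i-1}$ is the expectation given the past. For $\theta\in(0,1]$ and $c=4b\ln(20|\mc X|)/\theta$, each of the inequalities
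\[
A\preceq(1+\theta)B+cI,\qquad B\preceq(1+\theta)A+cI
\]
holds with probability at least $0.95$.
\end{lemma}
\begin{proof}
We may take $b=1$. For real $t$ we have $\log\E_{i-1}e^{tX_i}\preceq(e^t-1)\E_{i-1}X_i$. By Lieb's concavity theorem, applied as in \cite{tropp}, this gives $\E\tr\exp(tA-(e^t-1)B)\le|\mc X|$. Apply Markov's inequality with $t=\pm\theta/2$.
\end{proof}

\section{Sketching a hidden layer by a circuit}
Points of large probability will be stored in a table, so we restrict attention to
\[
\mc X_0=\{x:0<\nu(x)\le\delta^2\lambda\}.
\]

\begin{definition}[sketch]
A sketch of layer $l$ with error $\alpha$ consists of a set $S\subset\mc X_0$ on which $h_l\ne0$ and a circuit with output $u(x)\in\R^n$, where $n\le m^2$ and the coordinates of $u(x)$ are multiples of $2^{-\lceil5\log_2m\rceil}$. We require that $\nu(\mc X_0\setminus S)\le\alpha$ and that, on $S$, with $h=h_l/\|h_l\|$,
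\[
K_h\preceq K_u+(1+\alpha)\lambda I,\qquad\|u(x)\|^2\le1-2\tau+\alpha,\qquad|u_j(x)|\le\Lambda^2/\sqrt n .
\]
\end{definition}

The vector $u(x)$ is required to be shorter than $h(x)$. The missing length belongs to a part of the layer that acts as noise, and it will let us smooth the activation function.

Given a circuit that has already been built, we call a map on $S$ \emph{cheap} if it has $\lesssim1/\lambda$ coordinates and can be evaluated to any prescribed accuracy $m^{-O(1)}$ by adding $\lesssim1/\lambda$ gates. Real constants are rounded and wired into the circuit. An arithmetic operation, a square root or a cosine on numbers with $\lesssim1$ digits takes $\lesssim1$ gates.

\begin{lemma}\label{finish}
Let $\nu(\mc X_0\setminus S)\le\alpha\le2\tau$. For $x\in S$ let $\tilde h(x)$ be a positive multiple of $h_l(x)$, and suppose that $q=\|\tilde h\|^2$ satisfies $|q-1|\le\delta$. Suppose that cheap maps $\tilde u$ and $\hat q$ satisfy, on $S$,
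\[
K_{\tilde h}\preceq K_{\tilde u}+(1+\alpha)\lambda I,\qquad\|\tilde u(x)\|^2\le1-2\tau+\alpha,\qquad\|q-\hat q\|_\nu^2\le\delta^2\lambda .
\]
Then layer $l$ has a sketch with error $\alpha+O(\delta)$ that uses $\lesssim1/\lambda$ additional gates.
\end{lemma}
\begin{proof}
Clip $\hat q$ to $[1-\delta,1+\delta]$. Then $\|\tilde h/\sqrt q-\tilde h/\sqrt{\hat q}\|\le|q-\hat q|$ pointwise. By \eqref{sum}, the map $u=\sqrt{(1+\delta)/\hat q}\;\tilde u$ satisfies the first two displayed conditions of the definition with error $\alpha+O(\delta)$.

Pad $u$ with zeros so that its dimension $n\le m^2$ is a power of two. Multiply the coordinates by random signs and apply the normalized Hadamard matrix. This preserves $K_u$ and $\|u\|$ and takes $O(n\log n)$ operations. By Hoeffding's inequality, some choice of signs makes all coordinates at all points at most $\Lambda^2/(2\sqrt n)$ in absolute value. Rounding the result changes the kernel by at most $m^{-2}\le\delta\lambda$.
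\end{proof}

\begin{lemma}\label{first}
With probability at least $1-e^{-k}$, layer $1$ has a sketch with error $O(\delta)$ and $\lesssim1/\lambda$ gates.
\end{lemma}
\begin{proof}
Take $S=\mc X_0$ and $\omega=\tau^{-1/5}$. Integration by parts gives
\[
\theta:=\E\sigma(Z)\cos(\omega Z)=\frac1{\sqrt\pi}\int_0^\infty ze^{-z^2/2}\cos(\omega z)\,dz=-\frac{1+O(\omega^{-2})}{\sqrt\pi\,\omega^2}.
\]
Therefore $\E(\sigma(Z)-\theta\cos\omega Z)^2\le1-\theta^2\le1-2\tau$.

For a Gaussian matrix $G$ with rows $g_i$, put $\eta_i(x)=\cos(\omega\,g_i\cdot h_0(x))/\sqrt m$. The kernel of $\E K_\eta$ is the average of the two numbers $\exp(-\omega^2\|h_0(x)\pm h_0(x')\|^2/2)$. By \eqref{sep} it is at most $1/m$ off the diagonal. By the definition of $\mc X_0$, it follows that $\|\E K_\eta\|\le\delta^2\lambda+1/m$. Lemma \ref{chernoff}, Bernstein's inequality and a union bound show that, with probability at least $1/2$, the entries of $G$ are at most $m$ in absolute value, $K_\eta\preceq3\delta^2\lambda I$, and for all $i$ and $x$
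\[
|g_i\cdot h_0(x)|\le\Lambda,\quad\Big|\frac{\|\sigma(Gh_0(x))\|^2}{m}-1\Big|\le\frac\delta2,\quad\Big\|\frac{\sigma(Gh_0(x))}{\sqrt m}-\theta\eta(x)\Big\|^2\le1-2\tau+\delta .
\]
By isoperimetry, with probability at least $1-e^{-k}$ we can write $W_1=G+V$ with such a $G$ and $\|V\|_F^2\le2k$. The perturbation moves each feature vector by at most $2\sqrt{k/m}$. Hence $q=\|h_1\|^2$ and $h^-=h_1-\theta\eta$ satisfy
\[
|q-1|\le\delta,\qquad\|h^-\|^2\le1-2\tau+2\delta,\qquad K_{h_1}\preceq(1+\delta)K_{h^-}+6\delta\lambda I .
\]

Keep the at most $2k$ neurons whose row of $V$ has norm greater than one. For every other neuron, the corresponding coordinates of $\sqrt m\,h_1$ and $\sqrt m\,h^-$ are $O(\Lambda)$. Sample $\Lambda^C/\lambda$ of these neurons uniformly with replacement and reweight them. By Lemma \ref{chernoff} and Hoeffding's inequality, some sample gives maps $F$ and $\hat q$ with
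\[
K_{h^-}\preceq(1+\delta)K_F+\delta\lambda I,\qquad\|F\|^2\le\|h^-\|^2+\delta,\qquad|q-\hat q|^2\le\delta^2\lambda .
\]
A neuron of the first layer has $d+1$ inputs, so $F$ and $\hat q$ are cheap. Apply Lemma \ref{finish} with $\tilde u=(1+\delta)F$.
\end{proof}

\section{Replacing dense neurons by sparse ones}\label{sparse-section}
In this section we fix a sketch $(S,u)$ of a layer, with error $\alpha\le\tau$. In particular $\|u(x)\|^2\le1-\tau$. Given $\psi:S\times\R\to\R$, define functions on $S$ by
\[
\psi[w](x)=\psi(x,w\cdot h(x)),\qquad\bar\psi[g](x)=\E_\xi\,\psi\Big(x,\;g\cdot u(x)+\xi\sqrt{1-\|u(x)\|^2}\Big).
\]
The vectors $w\in\R^m$ and $g\in\R^n$ are standard Gaussian.

\subsection{Moving a neuron from the layer to its sketch}
\begin{lemma}\label{interp}
Let $\psi$ be $\ell$-Lipschitz in its second argument. For every operator $A\succeq0$, integer $p\ge1$ and $\phi\in L^2(S)$:
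\begin{itemize}
\item[(i)] $\E\,\psi[w]^{\otimes2}\preceq\E\,\bar\psi[g]^{\otimes2}+(1+\alpha)\lambda\max_x\E\,\partial_z\psi(x,Z)^2\cdot I$;
\item[(ii)] $\|\langle\psi[w],A\psi[w]\rangle\|_p\le\|\langle\bar\psi[g],A\bar\psi[g]\rangle\|_p+4p\ell^2\lambda\tr A$;
\item[(iii)] $\ln\E e^{\langle\phi,\psi[w]\rangle}\le\ln\E e^{\langle\phi,\bar\psi[g]\rangle}+\ell^2\lambda\|\phi\|_\nu^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $w$ and $g$ independent. For $t\in[0,1]$ put
\[
z_t(x)=\sqrt t\,w\cdot h(x)+\sqrt{1-t}\,g\cdot u(x),\qquad\psi_t(x,z)=\E\,\psi\Big(x,z+\xi\sqrt{1-\E z_t(x)^2}\Big).
\]
Let $X_t(x)=\psi_t(x,z_t(x))$, so that $X_0=\bar\psi[g]$ and $X_1=\psi[w]$. For $t<1$ the function $\psi_t$ is smooth in $z$. Let $J_t$ be the operator of multiplication by $\partial_z\psi_t(x,z_t(x))$.

Let $\Phi$ be one of the three smooth convex functions below. Differentiate $\E\Phi(X_t)$ and integrate by parts. The terms containing $\partial_z^2\psi_t$ cancel those containing $\partial_t\psi_t$, by the heat equation. What remains is
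\[
\frac d{dt}\E\Phi(X_t)=\frac12\E\tr\big(J_t\nabla^2\Phi(X_t)J_t\,(K_h-K_u)\big)\le\frac{(1+\alpha)\lambda}2\,\E\tr\big(J_t\nabla^2\Phi(X_t)J_t\big).
\]
For (i), take $\Phi(X)=\langle\phi,X\rangle^2$ and note that $\E\,\partial_z\psi_t(x,z_t(x))^2\le\E\,\partial_z\psi(x,Z)^2$ by Jensen's inequality. In general the right side is at most $\lambda\ell^2\,\E\tr\nabla^2\Phi(X_t)$. For (ii), take $\Phi(X)=\langle X,AX\rangle^p$, use $\tr\nabla^2\Phi\le4p^2\langle X,AX\rangle^{p-1}\tr A$, and apply H\"older's inequality. For (iii), take $\Phi(X)=e^{\langle\phi,X\rangle}$, for which $\tr\nabla^2\Phi=\|\phi\|_\nu^2\Phi$.
\end{proof}

\subsection{Sparse products dominate Gaussian neurons}
Put $R=\lceil\Lambda^4\rceil$ and $\Omega=\Lambda/\tau$. We call a real function $\psi$ \emph{admissible} if its Lipschitz constant in $z$ is $\lesssim1$ and
\[
\psi(x,z)=\sum_{\omega\in\frac{\pi}{4R}\mathbb Z}\kappa_\omega\beta_\omega(x)e^{\ii\omega z},\qquad\kappa_\omega\ge0,\quad\sum_\omega\kappa_\omega\lesssim1,\quad|\beta_\omega|\le1,
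\]
where each $\beta_\omega$ can be evaluated with $\lesssim1$ additional gates.

Given $s>0$, let $N$ be Poisson with mean $s$. For $t\le N$ draw independent uniform signs $\epsilon_t$ and coordinates $j_t\in\{1,\dots,n\}$. Define
\[
y_t(x)=\epsilon_t\sqrt{\frac ns}\,u_{j_t}(x),\qquad\mc E_\omega(x)=e^{-\omega^2/2}\prod_{t\le N}(1+\ii\omega y_t(x)),\qquad Y=\sum_{|\omega|\le\Omega}\kappa_\omega\beta_\omega\mc E_\omega .
\]
The function $Y$ is real, and $|\mc E_\omega|\le\exp(\omega^2(\sum_ty_t^2-1)/2)$. Let $\mc A$ be the event that $N\le2s$ and $\sum_ty_t(x)^2\le1$ for all $x\in S$. On $\mc A$ we have $|\mc E_\omega|\le1$. Moreover, for $|\omega|\le\Omega$ all partial products have modulus between $1$ and $e^{\Omega^2/2}$. So if $1\le s\le m^{O(1)}$, then $\mc E_\omega$ can be evaluated with $\lesssim s$ gates.

\begin{lemma}\label{poisson}
Let $\psi$ be admissible and let $p\ge1$ be an integer. There is $s$ with $1\le s\lesssim p$ such that:
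\begin{itemize}
\item[(i)] the kernels of $\E\,\bar\psi[g]^{\otimes2}$ and $\E[Y^{\otimes2}\one_{\mc A}]$ differ by at most $m^{-2}$;
\item[(ii)] for all $A\succeq0$, $\ \big\|\,\|A^{1/2}\bar\psi[g]\|_\nu\big\|_{2p}\le\max_{\mc A}\|A^{1/2}Y\|_\nu+m^{-2}\sqrt{\tr A}$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\bar\psi[g]=\sum_\omega\kappa_\omega\beta_\omega\mc G_\omega$, where $\mc G_\omega=\exp(\ii\omega\,g\cdot u-\omega^2(1-\|u\|^2)/2)$. Let $X$ be the part of this sum with $|\omega|\le\Omega$. Since $|\mc G_\omega|\le e^{-\omega^2\tau/2}$, we have $|X-\bar\psi[g]|\le m^{-5}$.

The functions $X$ and $Y$ have the same second moments, because
\[
\E\,\mc E_\omega(x)\mc E_{\omega'}(x')=\exp\Big(-\frac{\omega^2+\omega'^2}2-\omega\omega'\,u(x)\cdot u(x')\Big)=\E\,\mc G_\omega(x)\mc G_{\omega'}(x').
\]
We claim that their higher moments are ordered:
\begin{equation}\label{moments}
\E\|A^{1/2}X\|_\nu^{2p}\le\E\|A^{1/2}Y\|_\nu^{2p}.
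\end{equation}
For a large integer $M$, consider
\[
P(\zeta)=A^{1/2}\sum_{|\omega|\le\Omega}\kappa_\omega\beta_\omega e^{-\omega^2/2}\prod_{t\le M}\prod_{j\le n}(1+\ii\omega\zeta_{tj}u_j).
\]
This vector is affine in each variable $\zeta_{tj}$. For vectors $b,b'$ and a symmetric scalar variable $\zeta$,
\[
\E\|b+\zeta b'\|^{2p}=\E\big(\|b\|^2+\zeta^2\|b'\|^2+2\zeta\langle b,b'\rangle\big)^p
\]
is a combination of the even moments of $\zeta$ with nonnegative coefficients. Among symmetric variables of variance $1/M$, the variable $\pm M^{-1/2}$ has the smallest even moments.

Start with independent $\zeta_{tj}=\pm M^{-1/2}$. Replace them one at a time by symmetric variables that have absolute value $\sqrt{n/s}$ with probability $s/(nM)$ and vanish otherwise. No replacement decreases $\E\|P\|_\nu^{2p}$. Now let $M\to\infty$. Before the replacements, $P$ is bounded and converges in law to $A^{1/2}X$ by the central limit theorem. After them, $P$ converges in law to $A^{1/2}Y$. Its moments converge too, because $\|P\|_\nu$ is at most exponential in the number of nonzero variables, and this number is binomial with mean $s$. This proves \eqref{moments}.

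It remains to discard $\mc A^c$. We have $y_t(x)^2\le\Lambda^4/s$ and $\E\sum_ty_t(x)^2\le1-\tau$. For $0\le\theta\le s\tau/(2\Lambda^4)$ this gives
\[
\E\exp\Big(\theta\sum_ty_t(x)^2\Big)=\exp\big(s\,\E(e^{\theta y_1(x)^2}-1)\big)\le e^{\theta(1+\tau/2)(1-\tau)}\le e^{\theta(1-\tau/2)} .
\]
Take $s=\Lambda^Cp$ with $C$ large enough. The choice $\theta=2p\omega^2$ gives $\|\mc E_\omega(x)\|_{4p}\le1$ for $|\omega|\le\Omega$, so $\|Y(x)\|_{4p}\lesssim1$. The largest allowed $\theta$ and the Poisson tail bound give
\[
\Pr(\mc A^c)\le|\mc X|e^{-s\tau^2/(4\Lambda^4)}+e^{-s/3}\le m^{-20p}.
\]
Hence $\|Y(x)\one_{\mc A^c}\|_{2p}\lesssim m^{-5}$ for every $x$, and both claims follow.
\end{proof}

Let $\Theta$ be the odd, $8R$-periodic, $1$-Lipschitz triangle wave that equals $z$ on $[-2R,2R]$. Put $\psi_0=\sigma\circ\Theta$. The $j$th Fourier coefficient of $\psi_0$ is $O(R/(1+j^2))$, so $\psi_0$ is admissible. The next lemma treats a neuron that still has its Gaussian law.

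\begin{lemma}\label{lazy}
There is a cheap map $F$ with $\|F(x)\|^2\le1-2\tau+\alpha+O(\delta)$ and
\[
\E\,\psi_0[w]^{\otimes2}\preceq(1+\delta)K_F+(1+\alpha+O(\delta))\lambda I .
\]
\end{lemma}
\begin{proof}
Since $\Theta$ is odd, $\E\psi_0'(Z)^2=1$. Lemma \ref{interp}(i) and Lemma \ref{poisson}(i) with $p=1$ give
\[
\E\,\psi_0[w]^{\otimes2}\preceq\E[Y^{\otimes2}\one_{\mc A}]+(1+\alpha+\delta)\lambda I.
\]
The functions $\psi_0$ and $\sigma$ agree on $[-2R,2R]$, so $\E[Y(x)^2\one_{\mc A}]\le T(\|u(x)\|^2)+2m^{-2}$. By \eqref{arc} this is at most $1-2\tau+\alpha+O(\delta)$.

The function $Y\one_{\mc A}$ is bounded by $\Lambda^C$ and takes $\lesssim1$ gates. Let $F$ consist of $n'=\Lambda^C/\lambda$ independent copies of it, divided by $\sqrt{n'}$. By Lemma \ref{chernoff} and Hoeffding's inequality, $F$ has both properties with positive probability.
\end{proof}

\subsection{Neurons with arbitrary laws}
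\begin{lemma}\label{tilted}
Let $\psi_1,\dots,\psi_m$ be admissible. Let $r_1,\dots,r_m$ be nonnegative functions on $\R^m$, and let $B\ge1$ satisfy
\[
\sum_i\E\big[r_i(w)(1+\ln_+r_i(w))\big]\le B .
\]
Then there is a cheap map $F$ with $\|F(x)\|\le1$ and
\[
\sum_i\E\big[r_i(w)\,\psi_i[w]^{\otimes2}\big]\preceq\Lambda^CB\,(K_F+\lambda I).
\]
\end{lemma}
\begin{proof}
Let $\mc U_{i,p}$ be the finite set of functions $\operatorname{Re}(\beta_\omega\mc E_\omega)$, $|\omega|\le\Omega$, that can occur on $\mc A$ when Lemma \ref{poisson} is applied to $\psi_i$ and $p$. They are bounded by one. For $A\succeq0$ put $\Phi_i(w)=\langle\psi_i[w],A\psi_i[w]\rangle$. Lemmas \ref{interp}(ii) and \ref{poisson}(ii) give
\begin{equation}\label{dual}
\|\Phi_i\|_p\lesssim\max_{U\in\mc U_{i,p}}\langle U,AU\rangle+p\lambda\tr A .
\end{equation}

Let $p_0=\lceil\ln m\rceil$. Split $r_i=\sum_{p\ge p_0}r_{i,p}$ according to the sets $\{r_i\le e^{p_0}\}$ and $\{e^{p-1}<r_i\le e^p\}$, $p>p_0$. Put $\pi_{i,p}=\E r_{i,p}+e^{-p}$. The hypothesis gives
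\[
B':=\sum_{i,p}p\,\pi_{i,p}\lesssim B.
\]
By H\"older's inequality, $r_{i,p}\le e^p$ and $\pi_{i,p}\ge e^{-p}$,
\[
\E[r_{i,p}\Phi_i]\le(\E[r_{i,p}\Phi_i^p])^{1/p}\,\pi_{i,p}^{1-1/p}\le e^2\pi_{i,p}\|\Phi_i\|_p .
\]
Combine this with \eqref{dual}, and apply the minimax theorem to operators $A\succeq0$ of trace one and probability measures on $\mc U_{i,p}$. We obtain a random element $U_{i,p}$ of $\mc U_{i,p}$ with
\[
\E\big[r_{i,p}(w)\,\psi_i[w]^{\otimes2}\big]\preceq\Lambda^C\pi_{i,p}\big(\E\,U_{i,p}^{\otimes2}+p\lambda I\big).
\]

Define $U$ by choosing $(i,p)$ with probability $\pi_{i,p}/B'$ and taking $U=U_{i,p}$. With the remaining probability take $U=0$ and $p=0$. Then $\E p=1$, and the operator in the statement is at most $\Lambda^CB'(\E\,U^{\otimes2}+\lambda I)$.

Let $F$ consist of $n'=\Lambda^C/\lambda$ independent copies of $U$, divided by $\sqrt{n'}$. By Lemma \ref{chernoff} and Markov's inequality, with positive probability $\E\,U^{\otimes2}\preceq2K_F+\lambda I$ and the chosen values of $p$ sum to at most $10n'$. Each chosen function takes $\lesssim p$ gates, so $F$ is cheap.
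\end{proof}

\section{Passing a sketch from one layer to the next}
\begin{lemma}\label{step}
Fix $W_1,\dots,W_l$ and a sketch $(S,u)$ of layer $l$ with error $\alpha\le\tau$. With probability at least $1-e^{-k}$ over $W_{l+1}$, layer $l+1$ has a sketch with error $\alpha+O(\delta)$ that uses $\lesssim1/\lambda$ additional gates.
\end{lemma}
\begin{proof}
It suffices to show that every event $\mc B$ of probability at least $e^{-k}$ contains a matrix $W$ for which such a sketch exists. For $W$ with rows $w_i$, write
\[
z_i(x)=w_i\cdot h(x),\qquad\tilde h=\sigma(Wh)/\sqrt m,\qquad q=\|\tilde h\|^2 .
\]

\emph{Step 1: locating the large preactivations.}
With probability at least $1/2$, a Gaussian matrix $G$ satisfies $|g_i\cdot h(x)|\le\Lambda$ and $|\,\|\sigma(Gh(x))\|^2/m-1|\le\delta/2$ for all $i$ and all $x\in S$. By isoperimetry, a part of $\mc B$ of probability at least $e^{-k}/2$ consists of matrices $W=G+V$ with such a $G$ and $\|V\|_F^2\le2k$. These matrices satisfy $|q-1|\le\delta$.

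Consider one of them, and let $v_i$ be the rows of $V$. Call neuron $i$ \emph{large} if $\|v_i\|>1$ and \emph{small} otherwise. Put $a_i=\lceil\|v_i\|\rceil$ for large neurons and $a_i=0$ for small ones, so that $\sum_ia_i^2\le8k$. For a large neuron, Lemma \ref{readout} gives
\[
v_i\cdot h=v_i'\cdot u+e_i,\qquad\|v_i'\|\le a_i,\qquad\|e_i\|_\nu^2\le2\lambda\|v_i\|^2 .
\]
By Markov's inequality, $\sum_ie_i(x)^2\le1$ outside a set of $\nu$-measure at most $4k\lambda\le\delta$.

Since $\|v_i'\|_1\le a_i\sqrt n$, the function $v_i'\cdot u$ is a convex combination of the functions $\pm a_i\sqrt n\,u_j$, which are bounded by $a_i\Lambda^2$. By Hoeffding's inequality, some average of $a_i^2$ of them is within $\Lambda^3$ of $v_i'\cdot u$ on all of $S$. Let $c_i$ be the integer part of this average. For small neurons let $c_i=0$. Then the set
\[
S_W=\{x\in S:|z_i(x)-c_i(x)|\le R\text{ for all }i\}
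\]
satisfies $\nu(S\setminus S_W)\le\delta$.

The list $(a_i,c_i)_i$ is described by at most $8k$ triples consisting of a neuron, a coordinate and a sign. There are thus at most $(2mn+1)^{8k}$ lists. So we can fix one list and an event $\mc B'\subset\mc B$ with $\ln(1/\Pr(\mc B'))\lesssim k$, such that every $W\in\mc B'$ satisfies $|q-1|\le\delta$ and $\nu(S\setminus S_W)\le\delta$. From now on, large and small refer to this list. We compute the nonzero $c_i$ exactly, using $\lesssim k$ gates.

\emph{Step 2: reduction to bounded functions.}
Define
\begin{gather*}
b_i=\sqrt2\,c_i\one_{\{c_i>R\}},\qquad\psi_i(x,z)=\sqrt2\,\one_{\{c_i(x)>R\}}\Theta(z-c_i(x))+\one_{\{|c_i(x)|\le R\}}\psi_0(z),\\
\chi_i=(2b_i\psi_i+\psi_i^2)/(1+a_i).
\end{gather*}
For small neurons, $b_i=0$ and $\psi_i=\psi_0$. In all cases $|b_i|\lesssim a_i$. The functions $\psi_i$ and $\chi_i$ are admissible. Indeed, the $j$th Fourier coefficients of $\Theta$, $\psi_0$ and their squares are $O(R^2/(1+j^2))$, and the multipliers $\beta_\omega(x)$ are computed from the integer $c_i(x)$. On $S_W$ we have
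\begin{equation}\label{split}
\sigma(z_i)=b_i+\psi_i[w_i],\qquad\sigma(z_i)^2=b_i^2+(1+a_i)\chi_i[w_i].
\end{equation}

\emph{Step 3: revealing the neurons one at a time.}
Draw $W$ from the Gaussian law conditioned on $\mc B'$. Let $r_i$ be the density, relative to the standard Gaussian, of the conditional law of $w_i$ given $w_1,\dots,w_{i-1}$. Below, $\E$ integrates only over an independent standard Gaussian $w$. Put $H_i=\E[r_i\ln r_i]$. By the chain rule for relative entropy, the mean of $\sum_iH_i$ is $\ln(1/\Pr(\mc B'))$.

Let $\theta_i=1$ for small neurons and $\theta_i=2$ for large ones. Each of the following holds with probability at least $0.9$:
\begin{gather}
\sum_iH_i\lesssim k,\label{e1}\\
\sum_i\theta_i\psi_i[w_i]^{\otimes2}\preceq(1+\delta)\sum_i\theta_i\E\big[r_i\,\psi_i[w]^{\otimes2}\big]+\Lambda^CI,\label{e2}\\
\Big\|\sum_i(1+a_i)\big(\chi_i[w_i]-\E[r_i\,\chi_i[w]]\big)\Big\|_\nu^2\lesssim m.\label{e3}
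\end{gather}
The first follows from Markov's inequality and the second from Lemma \ref{chernoff}. The third follows from Markov's inequality, the orthogonality of martingale differences and $\sum_i(1+a_i)^2=O(m)$. Fix $W\in\mc B'$ for which all three hold. This also fixes the densities $r_i$.

\emph{Step 4: the Gram operator.}
For small neurons let $r_i'=r_i\one_{\{r_i>1+\delta\}}$, so that $r_i\le1+\delta+r_i'$. For large neurons let $r_i'=r_i$. For $r\ge1+\delta$ we have $r(1+\ln r)=O(\delta^{-2})(r\ln r-r+1)$. Hence $\E[r_i'(1+\ln_+r_i')]$ is $\lesssim H_i$ for a small neuron. For a large neuron it is at most $2+H_i$. By \eqref{e1}, Lemma \ref{tilted} applies to the $\psi_i$ and $r_i'$ with $B\lesssim k$.

Let $F_1$ be the map it provides, let $F_0$ be the map from Lemma \ref{lazy}, and let $b$ be the vector of the nonzero $b_i$. By \eqref{split} and \eqref{e2}, on $S_W$,
\begin{align*}
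K_{\tilde h}&\preceq\frac2mK_b+\frac1m\sum_i\theta_i\psi_i[w_i]^{\otimes2}\\
&\preceq\frac2mK_b+(1+\delta)^2\,\E\,\psi_0[w]^{\otimes2}+\frac{\Lambda^Ck}m(K_{F_1}+\lambda I)+\frac{\Lambda^C}mI\\
&\preceq K_{\tilde u}+(1+\alpha+O(\delta))\lambda I,
\end{align*}
where
\[
\tilde u=\Big(\sqrt{2/m}\;b,\ (1+\delta)^{3/2}F_0,\ \sqrt{\Lambda^Ck/m}\;F_1\Big).
\]
The map $\tilde u$ is cheap. Since $\|b(x)\|^2\lesssim k$, it satisfies $\|\tilde u(x)\|^2\le1-2\tau+\alpha+O(\delta)$.

\emph{Step 5: the norm.}
Let $m'$ be the number of small neurons. By \eqref{split} and \eqref{e3}, we have $\|q-q_0-\Delta\|_\nu^2\lesssim1/m$ on $S_W$, where $q_0=(\|b\|^2+m'\,\E\psi_0(Z)^2)/m$ is cheap and
\[
\Delta=\frac1m\sum_{i\text{ small}}\E\big[(r_i-1)\chi_i[w]\big]+\frac1m\sum_{i\text{ large}}(1+a_i)\E\big[r_i\,\chi_i[w]\big].
\]
We have $\E[(r_i-1)^2/(r_i+1)]\le2\E(\sqrt{r_i}-1)^2\le2H_i$. The Cauchy--Schwarz inequality and \eqref{e1} therefore give
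\[
\Delta^{\otimes2}\preceq\frac{\Lambda^Ck}{m^2}\sum_i\E\big[(r_i+1)\chi_i[w]^{\otimes2}\big].
\]
Apply Lemma \ref{tilted} to the $\chi_i$ and $r_i+1$, with $B\lesssim m$. It gives a cheap map $F_2$ with $\Delta^{\otimes2}\preceq(\Lambda^Ck/m)(K_{F_2}+\lambda I)$. By Lemma \ref{readout} there is $v$ with $\|v\|\le1$ and $\|\Delta-v\cdot F_2\|_\nu^2\lesssim k\lambda/m$. So the cheap function $\hat q=q_0+v\cdot F_2$ satisfies $\|q-\hat q\|_\nu^2\le\delta^2\lambda$ on $S_W$. Lemma \ref{finish}, applied on $S_W$, completes the proof.
\end{proof}

\section{A large Rashomon ratio forces a small circuit}\label{results}
In the statements of this section, $C$ denotes an absolute constant.

\begin{theorem}\label{main}
Let $d,Q,D,m$ be positive integers and let $\mc D$ be any distribution on $\mc X\times\{-1,1\}$. Let $\gamma\in[0,1]$, $\varepsilon\in(0,1)$, $k\ge1$ and $\Lambda=2dQD\ln(3m)/\varepsilon$. If $\ratio(\gamma)\ge e^{-k}$ and $m\ge\Lambda^Ck$, then
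\[
\size(\gamma+\varepsilon)\le\Lambda^Ck .
\]
Consequently \eqref{headline} holds at every width.
\end{theorem}
\begin{proof}
Replace $k$ by $k+\ln(D+1)\le\Lambda k$, so that $\ratio(\gamma)\ge(D+1)e^{-k}$, and adopt the parameters \eqref{params}. Apply Lemma \ref{first} and then Lemma \ref{step} to each further layer. The errors add up to $O(D\delta)\le\tau$. So, with probability at least $1-De^{-k}$, layer $D$ has a sketch $(S,u)$ with error at most $\tau$ and $\lesssim1/\lambda$ gates. We can therefore fix hidden weights for which such a sketch exists and for which $L(f)\le\gamma$ has probability at least $e^{-k}$ over the output weights $a$.

There are at most $1/(\delta^2\lambda)$ points with $\nu(x)>\delta^2\lambda$. Store them in a table together with their more likely labels. Let $\gamma_0$ be the contribution of these points to the loss of the table, and put $\gamma'=\gamma-\gamma_0$. No classifier does better on these points. So if $L(f)\le\gamma$, then $S$ contributes at most $\gamma'$ to $L(f)$.

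Let $\beta=\delta\sqrt\tau$ and $\varphi(z)=\min(1,\max(0,-z/\beta))$. Put $\psi(x,z)=\E_{\mc D}[\varphi(yz)\mid x]$, which is $1/\beta$-Lipschitz in $z$. Since $\varphi(z)\le\one_{\{z\le0\}}$, we have $\langle1,\psi[a]\rangle\le\gamma'$ with probability at least $e^{-k}$. Lemma \ref{interp}(iii), with the constant function $\phi=-t$ and $t=k/\delta$, gives
\[
\ln\E e^{-t\langle1,\bar\psi[g]\rangle}\ge-k-t\gamma'-t^2\lambda/\beta^2\ge-t(\gamma'+2\delta).
\]
Also $\Pr(\|g\|>2m)\le e^{-m^2/2}\le e^{-3t}$. Since $e^{-t(\gamma'+3\delta)}+e^{-3t}<e^{-t(\gamma'+2\delta)}$, some $g$ with $\|g\|\le2m$ satisfies $\langle1,\bar\psi[g]\rangle\le\gamma'+3\delta$. For this $g$ define
\[
f_\xi(x)=g\cdot u(x)+\xi\sqrt{1-\|u(x)\|^2}.
\]
For each $x\in S$ we have $\Pr_\xi(|f_\xi(x)|\le\beta)\le\beta/\sqrt\tau=\delta$. As $\one_{\{z\le\beta\}}\le\varphi(z)+\one_{\{|z|\le\beta\}}$, it follows that
\[
\E_\xi\,\mc D\big(x\in S,\ yf_\xi(x)\le\beta\big)\le\gamma'+4\delta .
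\]
Hence this probability is at most $\gamma'+5\delta$ for some fixed $\xi$ with $|\xi|\le m$.

The final circuit consults the table. If $x$ is not listed, it evaluates $f_\xi(x)$, with error at most $\beta/2$ on $S$, and outputs the sign. It has $\lesssim1/\lambda=\Lambda^{C_2}k$ gates, and its loss is at most $\gamma_0+\tau+\gamma'+5\delta\le\gamma+\varepsilon$.

To obtain \eqref{headline} when the ratio is positive, take $k=1+\ln(1/\ratio(\gamma))$. Then either $m<\Lambda^Ck$ or $\size(\gamma+\varepsilon)\le\Lambda^Ck$.
\end{proof}

For exact computation there is no loss of accuracy. Write $\Lambda_0=8dQD\ln(3m)$ for the value of $\Lambda$ at $\varepsilon=1/4$.

\begin{corollary}[simplicity bias]\label{exact}
Let $y:\mc X'\to\{-1,1\}$, where $\mc X'\subset\mc X$ is nonempty. Let $\size(y)$ be the size of the smallest circuit that computes $y$ on $\mc X'$, and let $P(y)=\rho(y(x)f(x)>0\text{ for all }x\in\mc X')$. Then
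\[
P(y)\le\exp\big(-\min\{\size(y),m\}/\Lambda_0^C\big).
\]
\end{corollary}
\begin{proof}
We may assume $P(y)>0$. By symmetry $P(y)\le1/2$, so $k=2\ln(1/P(y))\ge1$. If $m<\Lambda_0^Ck$ we are done. Otherwise apply Theorem \ref{main} with $\gamma=0$. For every distribution on $\mc X'$ it gives a circuit with at most $\Lambda_0^Ck$ gates that disagrees with $y$ with probability at most $1/4$. By the minimax theorem, a single random circuit of this size is correct at each point with probability at least $3/4$. The majority of $O(\ln|\mc X|)$ independent copies is correct everywhere with positive probability, as in \cite{freund}.
\end{proof}

\subsection{A matching lower bound for the Rashomon ratio}
\begin{theorem}\label{lower}
Let $y$ be any labeling of $n\geq1$ distinct points of $\mc X$. If $m\ge\Lambda_0^Cn$, then $P(y)\ge\exp(-\Lambda_0^Cn)$.
\end{theorem}
\begin{proof}
Use \eqref{params} with $k=n$ and $\varepsilon=1/4$. By Bernstein's inequality, with probability at least $0.9$, every correlation between feature vectors in every layer is within $\delta$ of $T$ applied to the corresponding correlation in the previous layer. Let $h=h_{D-1}/\|h_{D-1}\|$ and let $\Gamma$ be its $n\times n$ Gram matrix. By \eqref{sep} and \eqref{arc}, the off-diagonal entries of $\Gamma$ are then at most $1-\tau$ in absolute value.

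Choose an even $r\lesssim1$ with $(1-\tau)^r\le1/(2n)$. The entrywise $r$th power of $\Gamma$ is at least $I/2$. By the Schur product theorem, $T(\Gamma)\succeq\Lambda^{-C}I$, where $T$ acts entrywise.

Let $\tilde h=\sigma(W_Dh)/\sqrt m$, and let $s_i\in\R^n$ be the vector of values of $\sigma(w_i\cdot h)$. The matrices $s_is_i^T\one_{\{\|s_i\|_\infty\le R\}}$ have norm at most $nR^2$, and their mean is within $nm^{-2}$ of $T(\Gamma)$. Apply Lemma \ref{chernoff} to them. With overall probability at least $1/2$, the Gram matrix of $\tilde h$ is at least $\Lambda^{-C}I$ and $\|\tilde h(x)\|\le2$ at all $n$ points. In that case some $v$ with $\|v\|^2\lesssim n$ satisfies $v\cdot\tilde h(x)=Ry(x)$ at these points.

If $a$ were drawn from $\mc N(v,I)$, it would fit all labels with probability at least $1/2$. The density of this law relative to $\mc N(0,I)$ has second moment $e^{\|v\|^2}$. By the Cauchy--Schwarz inequality, a standard Gaussian $a$ fits all labels with probability at least $e^{-\|v\|^2}/4$.
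\end{proof}

To see that Theorem \ref{main} is optimal, take $n\le|\mc X|$ with $\Lambda_0^C\le n\le m/\Lambda_0^C$. Label $n$ points at random and let $\mc D$ be uniform on them. There are $e^{O(s\ln(s+\Lambda_0))}$ circuits with at most $s\geq1$ gates, and each has loss at most $1/4$ with probability at most $e^{-n/8}$. So for some labeling, $\size(1/4)$ is at least of order $n/\ln n$. By Theorem \ref{lower}, the same problem has $\ratio(0)\ge\exp(-\Lambda_0^Cn)$. Thus \eqref{headline} is attained at every such $n$, up to the power of $\Lambda$.

\subsection{Application to learning by random sampling}
The method analyzed in \cite{cb} draws $M$ classifiers from $\rho$ and keeps the best one. Suppose that, with probability at least $1/2$, one of them has loss at most $\gamma$. Then $\ratio(\gamma)\ge1/(2M)$. By Theorem \ref{main}, if $m\ge\Lambda^C\ln(3M)$, a circuit with $\Lambda^C\ln(3M)$ gates has loss at most $\gamma+\varepsilon$.

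Guess and check allows an unlimited number of draws and returns the first network that fits the training set. In that case the training set has to be large instead.

\begin{corollary}\label{guess}
Let $\varepsilon\le1/4$ and $1\le n\le\Lambda^{-C}\min\{\size(\gamma+\varepsilon),m\}$. For every consistently labeled training set of $n$ points, guess and check returns a network with $L(f)\le\gamma$ with probability at most $e^{-n}$.
\end{corollary}
\begin{proof}
The returned network has the law $\rho$ conditioned on fitting the training labels $y$. So the probability in question is at most $\ratio(\gamma)/P(y)$. Bound the numerator by \eqref{headline} and the denominator by Theorem \ref{lower}.
\end{proof}

For comparison, empirical risk minimization over circuits with $s$ gates comes within $\varepsilon$ of the best such circuit, with probability $0.9$, from $O(s\ln(s+\Lambda)/\varepsilon^2)$ points. Suppose that guess and check on a network of width $m\ge\Lambda^Cn$ reaches loss $\gamma$ from $n$ points with probability at least $1/2$. Then a search over small circuits reaches loss $\gamma+2\varepsilon$ from $\Lambda^{O(1)}n$ points.

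\section{Conclusion}
For wide Gaussian ReLU networks, the proposal of \cite{srp} holds in a nearly optimal form. A Rashomon ratio of $e^{-k}$ guarantees an almost equally accurate classifier that can be both stored and evaluated at a cost nearly linear in $k$. The width enters this cost only through its logarithm, and the depth enters polynomially.

The result has limits. The exponent $C$ is large and we have not tried to reduce it, so the bound is not meant for numerical use. The proof shows that the circuit exists but gives no efficient way to find it. The circuit need not be a network of the original depth. We also do not claim that every small circuit gives rise to a large ratio.

Two questions seem natural. The first is whether the term $m$ can be removed from the minimum in \eqref{headline}, which would cover narrow networks. The second is whether the same bound holds for convolutional and attention layers.

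\end{document}
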